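\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Coupled Riccati equations for regime-switching jump-diffusion systems:\\
a short proof of solvability under uniform convexity}
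\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We consider a finite-horizon stochastic linear-quadratic (SLQ) problem whose state makes a controlled jump whenever a finite Markov chain switches. The coefficient and weighting matrices are bounded measurable functions of time and regime, and the weights may be indefinite. Wu, Li, Xiong and Zhang proved that the cost functional is uniformly convex if and only if the coupled differential Riccati equations (CDREs) have a strongly regular solution. We give a short proof of this theorem under the same assumptions, including uniqueness, the same convexity constant, and the closed-loop representation of the optimal control. We truncate from below the eigenvalues of the matrix that the CDREs invert, and solve the resulting ordinary differential equation locally. Using the truncation error as a control input shows that this error is zero, and a bound on the value function makes the solution global. The proof needs no Lyapunov equation, iteration, comparison principle or limit of spike variations.
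\medskip

\section{Introduction}\label{sec-1}

Fix a horizon $T>0$ and a complete probability space $(\Omega,\mathcal{F},\mathbb{P})$. It carries a scalar Brownian motion $W$ and an independent Markov chain $\alpha$ with values in $\cS=\{1,\dots,L\}$, whose generator $[\pi_{ij}(s)]$ is deterministic, measurable and bounded. The augmented filtration of $(W,\alpha)$ is $\mathbb{F}$. Write $N_j$ for the process counting the jumps of $\alpha$ into $j$. Its intensity and compensated martingale are
\[
\lambda_j(s)=\pi_{\alpha(s-)j}(s)I_{\{\alpha(s-)\neq j\}},\qquad
\widetilde N_j(s)=N_j(s)-\int_0^s\lambda_j(r)\,dr .
\]
We denote the symmetric $n\times n$ matrices by $\mathbb{S}^n$. The spaces $L^2_{\mathbb{F}}$ and $L^2_{\mathcal{P}}$ consist of the square-integrable progressively measurable and predictable processes, respectively.

Given $(t,x,i)\in[0,T]\times\R^n\times\cS$ and a control $u\in\cU[t,T]=L^2_{\mathcal{P}}(t,T;\R^m)$, the state solves
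\begin{equation}\label{state}
\left\{
\begin{aligned}
dX&=(AX+Bu+b)\,ds+(CX+Du+\sigma)\,dW+\sum_{j=1}^L(E_jX+F_ju+\gamma_j)\,d\widetilde N_j,\\
X(t)&=x,\qquad \alpha(t)=i,
\end{aligned}
\right.
\end{equation}
and the cost is
\begin{equation}\label{cost}
\begin{aligned}
J(t,x,i;u)=\E\Big\{&\int_t^T\big[\ip{QX}{X}+2\ip{SX}{u}+\ip{Ru}{u}+2\ip{q}{X}+2\ip{\rho}{u}\big]ds\\
&+\ip{G(T,\alpha(T))X(T)+2g}{X(T)}\Big\}.
\end{aligned}
\end{equation}
In integrands, a matrix written without arguments is evaluated at $(s,\alpha(s-))$, and $X$ stands for $X(s-)$. For the problem starting from $(t,x,i)$, the symbol $\E$ means expectation conditional on $\alpha(t)=i$, and $\|u\|^2=\E\int_t^T|u|^2ds$. To make this meaningful we let $\alpha(0)$ charge every state. Then $\mathbb{P}(\alpha(t)=i)>0$, since the chain stays at $i$ during $[t_1,t_2]$ with conditional probability $\exp\int_{t_1}^{t_2}\pi_{ii}(s)ds>0$. Our assumptions are those of \cite{WLXZ}.

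\smallskip
\textbf{(A1).} For $i,j\in\cS$, the functions $A(\cdot,i),C(\cdot,i),E_j(\cdot,i)$, valued in $\R^{n\times n}$, and $B(\cdot,i),D(\cdot,i),F_j(\cdot,i)$, valued in $\R^{n\times m}$, are deterministic, measurable and bounded. Moreover $b,\sigma\in L^2_{\mathbb{F}}(0,T;\R^n)$ and $\gamma_j\in L^2_{\mathcal{P}}(0,T;\R^n)$.

\smallskip
\textbf{(A2).} For $i\in\cS$, the functions $Q(\cdot,i)$, $S(\cdot,i)$, $R(\cdot,i)$, valued in $\mathbb{S}^n$, $\R^{m\times n}$, $\mathbb{S}^m$, are deterministic, measurable and bounded, and $G(T,i)\in\mathbb{S}^n$. Moreover $q\in L^2_{\mathbb{F}}(0,T;\R^n)$, $\rho\in L^2_{\mathbb{F}}(0,T;\R^m)$, and $g$ is $\mathcal{F}_T$-measurable and square-integrable.

\smallskip
\noindent\textbf{Problem (M-SLQ):} Minimize $J(t,x,i;u)$ over $u\in\cU[t,T]$.

\smallskip
The infimum is denoted by $V(t,x,i)$. The problem is \emph{homogeneous} when $b,\sigma,\gamma_j,q,\rho,g$ all vanish, and we then write $J^0$ for the cost. The cost functional is \emph{uniformly convex} if, for some $\mu>0$,
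\begin{equation}\label{UC}
J^0(0,0,i;u)\ge\mu\|u\|^2,\qquad \forall u\in\cU[0,T],\quad\forall i\in\cS.
\end{equation}

The Riccati approach to SLQ problems goes back to Wonham \cite{Wonham}. Chen, Li and Zhou \cite{CLZ} showed that $R$ may be indefinite when the control acts on the noise. The Riccati equation then involves the inverse of a matrix $\cN$ that depends on the unknown, and a solution is called strongly regular if $\cN$ is uniformly positive definite. For diffusions, Sun, Li and Yong \cite{SLY} proved that such a solution exists exactly when the cost is uniformly convex. Zhang, Li and Xiong \cite{ZLX} treated regime-switching diffusions. Wu, Li, Xiong and Zhang \cite[Theorem 5.1 and Corollary 5.1]{WLXZ} obtained the result for \eqref{state}, where $\cN$ couples all the regimes. This is the theorem we reprove.

The proof in \cite{WLXZ} follows the scheme of \cite{SLY}. It linearizes the CDREs into a sequence of Lyapunov equations and bounds the iterates from below by means of spike variations. A comparison principle shows that they decrease, and a further estimate gives uniform convergence. This quasi-linearization also appears in Du \cite{Du}, and is still used in recent work \cite{FZ,SZMT}. For random coefficients, Sun, Xiong and Yong \cite{SXY} and Ding et al.\ \cite{DWXZ} instead construct the solution from the optimality system or the value process, and must then establish its regularity and identify its drift.

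The closest argument to ours is the continuation method of Hinrichsen and Pritchard \cite{HP}, used for the stochastic bounded real lemma with constant coefficients. It extends a local solution by a priori bounds, and relies on a separate lemma about Lyapunov equations to keep $\cN$ positive. Under (A1)--(A2) there is an additional obstacle. As the coefficients are only measurable, positivity of $\cN$ on $[\tau,T]$ does not by itself give positivity just before $\tau$. The local solution therefore cannot be started, or restarted, without further work.

We keep the idea of continuation, and handle both positivity and local existence with one truncation. Truncating an equation and later removing the truncation is a familiar device; see \cite{HSWZ} for a Riccati equation where a comparison principle is used. The step we have not found in earlier work is the way it is removed here. Under (A1)--(A2), the paper provides the following.
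\begin{enumerate}
\item A direct proof that uniform convexity forces $\cN$ to be positive (Proposition \ref{prop-inactive}). We raise the eigenvalues of $\cN$ to a level $\nu<\mu$ by adding a matrix $\Delta$. The truncated matrix acts as $\nu I$ on the range of $\Delta$. An input taken from that range is too cheap to be compatible with \eqref{UC}, so $\Delta=0$.
\item The equivalence of \eqref{UC} with strongly regular solvability of the CDREs, together with uniqueness and the bound $\cN\ge\mu I$ (Theorem \ref{thm-main}). Its proof uses only It\^o's formula, the $L^2$ estimate for linear stochastic differential equations (SDEs), and the existence theorem for ordinary differential equations (ODEs).
\item As a consequence, under \eqref{UC}, the unique optimal control and the value function of the nonhomogeneous problem (Corollary \ref{cor-main}).
\end{enumerate}
The statements in items 2 and 3 are those of \cite{WLXZ}; our contribution is the proof. No result of \cite{WLXZ} is used, and we do not revisit its financial application.

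Section \ref{sec-2} contains two standard lemmas on the cost. Section \ref{sec-3} introduces the CDREs and gives the usual verification argument. Section \ref{sec-4} proves the equivalence, and needs from Section \ref{sec-3} only the definition of the CDREs.

\section{Bounds and representation of the cost functional}\label{sec-2}

Matrices carry the Frobenius norm, and symmetric matrices are ordered in the usual way. The letter $K$ denotes constants that may change from line to line. For a family $\bP=(P(1),\dots,P(L))\in(\mathbb{S}^n)^L$, put
\begin{equation}\label{MLN}
\begin{aligned}
\cM(s,i;\bP)&=PA+A^\top P+C^\top PC+Q\\
&\quad+\sum_{j\ne i}\pi_{ij}\big[P_j-P+(P_j-P)E_j+E_j^\top(P_j-P)+E_j^\top P_jE_j\big],\\
\cL(s,i;\bP)&=PB+C^\top PD+S^\top+\sum_{j\ne i}\pi_{ij}\big[(P_j-P)F_j+E_j^\top P_jF_j\big],\\
\cN(s,i;\bP)&=R+D^\top PD+\sum_{j\ne i}\pi_{ij}F_j^\top P_jF_j .
\end{aligned}
\end{equation}
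Here $P=P(i)$, $P_j=P(j)$, and the coefficients are evaluated at $(s,i)$. These three maps are affine in $\bP$, with coefficients bounded in $s$. When $\bP$ depends on time, they are evaluated at $\bP(s)$.

We use the standard theory of linear SDEs \cite[Chapter V]{Protter}. Equation \eqref{state} has a unique solution, with $\E\sup_s|X(s)|^2<\infty$. In the homogeneous case, the Burkholder--Davis--Gundy and Gronwall inequalities give
\begin{equation}\label{SDE}
\E\sup_{s\in[t,T]}|X(s)|^2\le K\big(|x|^2+\|u\|^2\big),
\end{equation}
where $K$ depends only on $T$, the dimensions and the bounds on the coefficients and the generator.

If $\Theta(s,i)\in\R^{m\times n}$ is bounded and measurable, substituting $u=\Theta X+v$ in \eqref{state} gives the \emph{closed-loop equation with input} $v$. It has the same form as \eqref{state}, with bounded coefficients $A+B\Theta$, $C+D\Theta$ and $E_j+F_j\Theta$. Thus every $v\in\cU[t,T]$ determines a control $u=\Theta X+v\in\cU[t,T]$, and every control arises in this way. In the homogeneous case \eqref{SDE} also holds with $v$ in place of $u$, with $K$ now depending on the bound of $\Theta$ as well.

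\begin{lemma}\label{lem-bound}
Assume (A1)--(A2) and \eqref{UC}. There is a constant $K_0$ such that, for all $(t,x,i)$ and $u\in\cU[t,T]$,
\begin{equation}\label{bounds}
J^0(t,0,i;u)\ge\mu\|u\|^2,\qquad
\Big|\inf_{w\in\cU[t,T]}J^0(t,x,i;w)\Big|\le K_0|x|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Start from the state $0$ at time $0$ with the control $uI_{(t,T]}I_{\{\alpha(t)=i\}}$. The state and the control vanish up to time $t$, and vanish identically on $\{\alpha(t)\ne i\}$. Averaging \eqref{UC} over the law of $\alpha(0)$ and dividing by $\mathbb{P}(\alpha(t)=i)$ gives the first inequality.

The homogeneous state is linear in $(x,u)$. By \eqref{SDE}, $J^0(t,\cdot,i;\cdot)$ is therefore the quadratic form of a bilinear form on $\R^n\times\cU[t,T]$ that is bounded uniformly in $(t,i)$. Hence $J^0(t,x,i;0)\le K|x|^2$, and for every $w$,
\[
J^0(t,x,i;w)\ge\mu\|w\|^2-2K|x|\,\|w\|-K|x|^2\ge-(K+K^2/\mu)|x|^2 .\qedhere
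\]
\end{proof}

\begin{lemma}\label{lem-ito}
Assume (A1)--(A2). Let $\bP:[t,T]\to(\mathbb{S}^n)^L$ be absolutely continuous, with $P(T,j)=G(T,j)$ for all $j$. Then, along the homogeneous state equation,
\begin{equation}\label{ito}
J^0(t,x,i;u)=\ip{P(t,i)x}{x}+\E\int_t^T\big[\ip{(\dot P+\cM)X}{X}+2\ip{\cL^\top X}{u}+\ip{\cN u}{u}\big]ds .
\end{equation}
\end{lemma}

\begin{proof}
We compute for the general equation \eqref{state}, which will be needed in Section \ref{sec-3}. Write
\[
\beta=AX+Bu+b,\qquad \kappa=CX+Du+\sigma,\qquad \xi_j=E_jX+F_ju+\gamma_j .
\]
When the chain jumps into $j$, the quantity $\ip{PX}{X}$ becomes $\ip{P_j(X+\xi_j)}{X+\xi_j}$. Between jumps, $X$ has drift $\beta-\sum_j\lambda_j\xi_j$. By It\^o's formula, $\ip{P(s,\alpha(s))X(s)}{X(s)}$ is a local martingale plus the time integral of
\begin{equation}\label{drift}
\ip{\dot PX}{X}+2\ip{PX}{\beta}+\ip{P\kappa}{\kappa}
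+\sum_{j}\lambda_j\big[\ip{(P_j-P)X}{X+2\xi_j}+\ip{P_j\xi_j}{\xi_j}\big].
\end{equation}
Both the supremum of the process and the integral of the absolute value of \eqref{drift} have finite expectation. The local martingale is thus a martingale. Now set $b=\sigma=\gamma_j=0$, add the running cost to \eqref{drift}, and collect terms using \eqref{MLN}.
\end{proof}

\section{Closed-loop representation of the optimal control}\label{sec-3}

The CDREs of Problem (M-SLQ) are
\begin{equation}\label{CDRE}
-\dot P(s,i)=\big[\cM-\cL\,\cN^{-1}\cL^\top\big](s,i;\bP),\qquad P(T,i)=G(T,i),\qquad i\in\cS .
\end{equation}
A solution is an absolutely continuous function satisfying \eqref{CDRE} a.e.\ on $[0,T]$. It is \emph{strongly regular} if, for some $\delta>0$, $\cN(s,i;\bP)\ge\delta I$ for a.e.\ $s$ and all $i$.

Given such a solution, let $\Theta=-\cN^{-1}\cL^\top$, which is bounded. Consider the linear backward SDE (BSDE)
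\begin{equation}\label{BSDE}
d\eta=-(\tilde q+\Theta^\top\tilde\rho)\,ds+\zeta\,dW+\sum_jz_j\,d\widetilde N_j,\qquad\eta(T)=g,
\end{equation}
where
\begin{align*}
\tilde q&=A^\top\eta+C^\top(\zeta+P\sigma)+\sum_j\lambda_j\big[E_j^\top(z_j+P_j\gamma_j)+(P_j-P)\gamma_j\big]+Pb+q,\\
\tilde\rho&=B^\top\eta+D^\top(\zeta+P\sigma)+\sum_j\lambda_jF_j^\top(z_j+P_j\gamma_j)+\rho .
\end{align*}
We recall the standard existence theorem (see \cite{Becherer,CE}). In the filtration $\mathbb{F}$, suppose that the terminal value is square-integrable, and that the driver is uniformly Lipschitz in $(\eta,\zeta,\sqrt{\lambda_j}z_j)$ and square-integrable at the origin. Then the BSDE has a unique solution with $\E\sup_s|\eta(s)|^2<\infty$ and $\zeta,\sqrt{\lambda_j}z_j\in L^2_{\mathcal{P}}$. This applies to \eqref{BSDE}. We take a predictable version of $\tilde\rho$, which changes it only on a $ds\otimes d\mathbb{P}$-null set, and put
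\[
c=2\ip{\eta}{b}+\ip{P\sigma+2\zeta}{\sigma}+\sum_j\lambda_j\ip{P_j\gamma_j+2z_j}{\gamma_j}.
\]
The next result is \cite[Theorem 4.1]{WLXZ}, with the usual proof by completion of squares.

\begin{theorem}\label{thm-ver}
Assume (A1)--(A2), and let $\bP$ be a strongly regular solution of \eqref{CDRE}. For every $(t,x,i)$, Problem (M-SLQ) has exactly one optimal control, namely
\begin{equation}\label{feedback}
u^*=-\cN^{-1}\big(\cL^\top X^*+\tilde\rho\big),
\end{equation}
where $X^*$ solves the closed-loop equation with input $-\cN^{-1}\tilde\rho$. The value function is
\begin{equation}\label{value}
V(t,x,i)=\ip{P(t,i)x}{x}+\E\Big\{2\ip{\eta(t)}{x}+\int_t^T\big[c-\ip{\cN^{-1}\tilde\rho}{\tilde\rho}\big]ds\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
In the notation of Lemma \ref{lem-ito}, $\ip{\eta}{X}$ is a martingale plus the time integral of
\[
-\ip{\tilde q+\Theta^\top\tilde\rho}{X}+\ip{\eta}{\beta}+\ip{\zeta}{\kappa}+\sum_j\lambda_j\ip{z_j}{\xi_j}.
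\]
Add twice this expression to \eqref{drift} and to the running cost in \eqref{cost}. Let $v=u-\Theta X$. The quadratic terms are those of \eqref{ito}, and by \eqref{CDRE} they sum to $\ip{\cN v}{v}$. The remaining terms are
\[
2\ip{\tilde q}{X}+2\ip{\tilde\rho}{u}+c-2\ip{\tilde q+\Theta^\top\tilde\rho}{X}=2\ip{\tilde\rho}{v}+c .
\]
Consequently $J(t,x,i;u)$ equals the right-hand side of \eqref{value} plus
\[
\E\int_t^T\ip{\cN(v+\cN^{-1}\tilde\rho)}{v+\cN^{-1}\tilde\rho}\,ds .
\]
This term is nonnegative, and it vanishes exactly when $v=-\cN^{-1}\tilde\rho$.
\end{proof}

\section{Solvability of the CDREs}\label{sec-4}

For $Z\in\mathbb{S}^m$, let $Z^+$ be the matrix obtained by replacing the negative eigenvalues of $Z$ with zero. It is the nearest point to $Z$ in the convex cone of positive semidefinite matrices, so $Z\mapsto Z^+$ is $1$-Lipschitz. For $\nu>0$, define
\[
\Delta(s,i;\bP)=\big(\nu I-\cN(s,i;\bP)\big)^+,\qquad \cN_\nu=\cN+\Delta .
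\]
Thus $\cN_\nu$ is $\cN$ with each eigenvalue below $\nu$ raised to $\nu$. Diagonalizing $\cN$ shows that
\begin{equation}\label{spectral}
\Delta\ge0,\qquad \cN_\nu\ge\nu I,\qquad \cN_\nu\Delta=\nu\Delta .
\end{equation}
The \emph{truncated CDREs} are
\begin{equation}\label{trunc}
-\dot P(s,i)=\big[\cM-\cL\,\cN_\nu^{-1}\cL^\top\big](s,i;\bP),\qquad P(T,i)=G(T,i),\qquad i\in\cS .
\end{equation}
Inversion is Lipschitz on $\{Z\ge\nu I\}$. Hence the right-hand side of \eqref{trunc} is defined for every $\bP$ and measurable in $s$. On bounded sets of $\bP$ it is bounded and Lipschitz, uniformly in $s$. By the Carath\'eodory theory of ODEs \cite[Section I.5]{Hale}, \eqref{trunc} has a unique maximal solution, and this solution is either defined on all of $[0,T]$ or unbounded.

Suppose that $\bP$ solves \eqref{trunc} on $[\tau,T]$. Then $\Theta=-\cN_\nu^{-1}\cL^\top$ is bounded on $[\tau,T]$; it agrees with the $\Theta$ of Section \ref{sec-3} when $\Delta=0$. Substitute
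\[
\dot P+\cM=\Theta^\top\cN_\nu\Theta,\qquad \cL^\top=-\cN_\nu\Theta,\qquad \cN=\cN_\nu-\Delta
\]
into \eqref{ito}. For $t\in[\tau,T]$ and $u=\Theta X+v$, this gives
\begin{equation}\label{square}
J^0(t,x,i;u)=\ip{P(t,i)x}{x}+\E\int_t^T\big[\ip{\cN_\nu v}{v}-\ip{\Delta u}{u}\big]ds .
\end{equation}

The following proposition is the key step.

\begin{proposition}\label{prop-inactive}
Assume (A1)--(A2) and \eqref{UC}, and let $0<\nu<\mu$. If $\bP$ solves \eqref{trunc} on $[\tau,T]$, then $\Delta(s,i;\bP)=0$ for a.e.\ $s\in[\tau,T]$ and all $i\in\cS$.
\end{proposition}

\begin{proof}
Take $[t,t+h]\subset[\tau,T]$, $i\in\cS$ and $e\in\R^m$. Run the homogeneous closed-loop equation from $(t,0,i)$ with the bounded predictable input
\[
v(s)=\Delta(s,\alpha(s-);\bP)\,e\,I_{(t,t+h]}(s),
\]
and let $u=\Theta X+v$. By \eqref{spectral}, $\cN_\nu v=\nu v$ and $\Delta\ge0$. Lemma \ref{lem-bound} and \eqref{square} therefore give
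\[
\mu\|u\|^2\le J^0(t,0,i;u)\le\nu\|v\|^2 .
\]
On the other hand, $\E\sup_s|X(s)|^2\le K\|v\|^2$ by the closed-loop form of \eqref{SDE}. Hence
\[
\|u\|\ge\|uI_{(t,t+h]}\|\ge\|v\|-\|\Theta XI_{(t,t+h]}\|\ge(1-K\sqrt h)\|v\|,
\]
with $K$ independent of $t,h,i,e$. If $K\sqrt h<1-\sqrt{\nu/\mu}$, these two estimates force $\|v\|=0$. The chain stays at $i$ throughout $[t,t+h]$ with positive probability, so $\Delta(s,i;\bP)e=0$ for a.e.\ $s\in[t,t+h]$. To finish, cover $[\tau,T]$ by finitely many such intervals and let $e$ run through a basis.
\end{proof}

\begin{theorem}\label{thm-main}
Assume (A1)--(A2). The uniform convexity condition \eqref{UC} holds for some $\mu>0$ if and only if the CDREs \eqref{CDRE} have a strongly regular solution $\bP$ on $[0,T]$. This solution is unique, and for any $\mu$ satisfying \eqref{UC},
\begin{equation}\label{sharp}
\cN(s,i;\bP)\ge\mu I,\qquad\text{a.e. }s\in[0,T],\quad i\in\cS .
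\end{equation}
\end{theorem}

\begin{proof}
\textbf{Necessity.} Assume \eqref{UC}. Fix $\nu\in(0,\mu)$ and let $\bP$ be the maximal solution of \eqref{trunc}. By Proposition \ref{prop-inactive}, $\Delta=0$ a.e.\ on its interval of existence. For each $t$ in that interval, \eqref{square} then shows that $v=0$ is optimal, so
\[
\ip{P(t,i)x}{x}=\min_{u\in\cU[t,T]}J^0(t,x,i;u).
\]
By Lemma \ref{lem-bound}, $-K_0I\le P(t,i)\le K_0I$. The maximal solution is bounded, and so it exists on $[0,T]$. Since $\cN=\cN_\nu\ge\nu I$ a.e., it is a strongly regular solution of \eqref{CDRE}.

\textbf{Uniqueness and the constant.} Any two strongly regular solutions both solve \eqref{trunc} when $\nu$ is small enough, so they coincide. In particular, the solution just constructed does not depend on $\nu\in(0,\mu)$. Letting $\nu\uparrow\mu$ along a sequence gives \eqref{sharp}.

\textbf{Sufficiency.} Let $\bP$ solve \eqref{CDRE} with $\cN\ge\nu I$ a.e., for some $\nu>0$. Then $\bP$ solves \eqref{trunc} with $\Delta=0$. Given $u\in\cU[0,T]$, let $X$ be the homogeneous state starting from $(0,0,i)$ and put $v=u-\Theta X$. The closed-loop form of \eqref{SDE} gives $\|u\|\le\|\Theta X\|+\|v\|\le K\|v\|$. By \eqref{square},
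\[
J^0(0,0,i;u)\ge\nu\|v\|^2\ge\nu K^{-2}\|u\|^2 .\qedhere
\]
\end{proof}

\begin{remark}
The argument never looks at the individual terms of $\cM$, $\cL$ and $\cN$ after Lemma \ref{lem-ito}. The coupling of the regimes inside $\cN^{-1}$, which prevents the reduction to a single classical Riccati equation discussed in \cite{WLXZ}, therefore causes no extra work. Irreducibility of the chain, assumed in \cite{WLXZ}, is not used either.
\end{remark}

Theorems \ref{thm-main} and \ref{thm-ver} together solve the control problem.

\begin{corollary}\label{cor-main}
Assume (A1)--(A2) and \eqref{UC}. Then \eqref{CDRE} has exactly one strongly regular solution. For every $(t,x,i)\in[0,T]\times\R^n\times\cS$, Problem (M-SLQ) has exactly one open-loop optimal control. It is given in closed-loop form by \eqref{feedback}, and the value function is \eqref{value}.
\end{corollary}

\end{document}
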